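# Starting points for augmented self-concordant barriers: finite methods and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of minimizing an augmented barrier $\frac12\langle Qx,x\rangle+F(x)$ by the method of Nesterov and Vial depends on a condition number of the starting point. We ask how close one can come to the best starting point in a number of operations independent of the data. For a symmetric cone of rank $\nu$ with its standard barrier, and any positive semidefinite $Q$ for which the minimum exists, fewer than $2\nu$ steps of a simple procedure attain the square of the optimal condition number, up to a factor polynomial in the dimension. No deterministic method with a bounded number of arithmetic operations, comparisons and square roots improves on the square, even for the cone of positive semidefinite $3\times3$ matrices. For an arbitrary cone, given an interior point and the gradient of the conjugate barrier, the procedure attains a condition number polynomial in the barrier parameter whenever $Q$ maps the cone into its dual. This right-angle condition is a threshold: once it is relaxed by any fixed amount, deterministic methods that see the cone only through primal and dual barrier oracles need exponentially many calls.

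**Keywords** Augmented barrier, finite methods, condition number, symmetric cones, lower complexity bounds.

## 1 Introduction

Let $K\subset R^n$ be a proper cone with a $\nu$-normal barrier $F$, and let $Q$ be a positive semidefinite matrix. Nesterov and Vial [14] studied the *analytic center* of the *augmented barrier*,

$$x^*=\arg\min_x\Phi(x),\qquad \Phi(x)=\tfrac12\langle Qx,x\rangle+F(x).\tag{1.1}$$

Their path-following scheme needs about $\sqrt\nu\,\ln(\nu\kappa(\hat x))$ iterations, where $\kappa(\hat x)$ is a condition number of the starting point $\hat x$. For several families of problems they found a formula for a point whose condition number is bounded independently of $Q$. These families have what they call *finite complexity*.

Each of their starting points is tailored to its family. This leaves a general question.

> *How close to the best starting point can one come in a number of operations that does not depend on the data?*

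We measure a point $x$ by a quantity $\chi(s)$, $s=-F'(x)$, which equals $\kappa(x)^{1/2}$ up to a factor $\sqrt\nu$. Its minimum is denoted by $\chi^*$. We work in exact real arithmetic and assume that $x^*$ exists.

For symmetric cones with the standard barrier, the answer is that one loses exactly a square. Fewer than $2\nu$ steps give $\chi(s)\le4n\nu^{9/2}(\chi^*)^2$ for every $Q$ (Theorem 3). Thus the mere existence of good starting points implies finite complexity. On positive semidefinite $3\times3$ matrices, no deterministic method with a bounded number of arithmetic operations, comparisons and square roots attains $o((\chi^*)^2)$ (Theorem 4).

For arbitrary cones, the answer depends on the angles of $K$ in the metric $Q$. If none is obtuse, fewer than $2\nu$ gradients of the conjugate barrier lead from any interior point to $\chi(s)\le4\nu^{3/2}$ (Theorem 2). If the angles may exceed $\pi/2$ by a fixed amount, a deterministic method that knows the cone only through barrier oracles needs exponentially many calls to guarantee any bound on $\chi(s)$, even when $\chi^*\le3$ (Theorem 5).

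For the orthant, our question is settled without loss by diagonal normalization, in the spirit of van der Sluis [18]; see [15] and Remark 1. For another condition measure of linear programming, Dadush, Huiberts, Natura and Végh [6] compute a diagonal rescaling that is optimal up to a cube, at a cost independent of the data. Rescaling algorithms for symmetric cones, such as [16], use a data-dependent number of rescalings. Recent work on (1.1) itself [11, 19] accelerates the case of M-matrices on the orthant.

The number $1/\chi^*$ is the width of a cone of solutions, a measure going back to Goffin [9]. Belloni and Freund [3] compared it with Renegar's condition number. Methods with a separation oracle [4, 7] solve conic systems in time polynomial in the dimension and the logarithm of the inverse width. For linear matrix inequalities, Theorem 3 combines this dependence with the interior-point factor $\sqrt\nu$. We know of no earlier bound of this kind.

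Section 2 introduces $\chi^*$. Section 3 presents the procedure, and Section 4 proves the lower bounds. Applications follow in Section 5, and Section 6 discusses the scope of the results.

## 2 The optimal condition number

We write $y\preceq x$ if $x-y\in K$, and $|\cdot|$ for the Euclidean norm. Put

$$\|h\|_Q=\langle Qh,h\rangle^{1/2},\qquad \theta_x(h)=\langle F''(x)h,h\rangle^{1/2}.$$

Throughout, we assume that $\|y\|_Q>0$ for all nonzero $y\in K$. This is equivalent to the existence of $x^*$.

We use the following standard facts [13]. The conjugate $F_*(s)=\max_x[-\langle s,x\rangle-F(x)]$ is a $\nu$-normal barrier for $K^*$. The maps $s=-F'(x)$ and $x=-F_*'(s)$ are inverse bijections between $\operatorname{int}K$ and $\operatorname{int}K^*$. For such a pair, $F_*''(s)=[F''(x)]^{-1}$, $\langle s,x\rangle=\theta_x^2(x)=\nu$, and

$$\theta_x(h)\le1\ \Rightarrow\ x+h\in K,\qquad\quad \theta_x(y)\le\langle s,y\rangle\le\sqrt\nu\,\theta_x(y)\quad\forall y\in K.\tag{2.1}$$

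Together, these imply

$$y\preceq\langle s,y\rangle\,x\qquad\forall y\in K.\tag{2.2}$$

Suppose that $\gamma_u\langle s,y\rangle^2\ge\|y\|_Q^2\ge\gamma_l\,\theta_x^2(y)$ on $K$. By Theorem 4 of [14], the path-following scheme started from $x/\sqrt{\gamma_u}$ reaches a point where the Newton decrement of $\Phi$ is at most $2/9$ in $O(\sqrt\nu\ln(1+\nu+\gamma_u/\gamma_l))$ iterations. We call such a point an *approximate center*. Newton's method converges quadratically from it. The least possible ratio $\gamma_u/\gamma_l$ is $\kappa(x)$.

**Definition 1** *For $s\in\operatorname{int}K^*$, let*

$$\chi(s)=\frac{\max\{\|y\|_Q:\ y\in K,\ \langle s,y\rangle=1\}}{\min\{\|y\|_Q:\ y\in K,\ \langle s,y\rangle=1\}},\qquad \chi^*=\inf_s\chi(s).$$

By (2.1), $\kappa(x)\le\chi^2(s)\le\nu\kappa(x)$. Moreover, if $m\langle s,y\rangle\le\|y\|_Q\le M\langle s,y\rangle$ on $K$ and $M$ is known, then an approximate center is found in

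$$O\left(\sqrt\nu\,\ln\frac{2\nu M}{m}\right)\tag{2.3}$$

iterations.

The number $\chi^*$ has a geometric meaning. Take any factorization $Q=A^TA$ and put $\mathcal D=\{u: A^Tu\in K^*\}$. The *width* $\tau$ of $\mathcal D$ is the largest radius of a ball contained in $\mathcal D$ whose center has norm at most one.

**Lemma 1** *We have $\chi^*=1/\tau$, and there is $s^\circ\in\operatorname{int}K^*$ such that*

$$\langle s^\circ,y\rangle\le\|y\|_Q\le\chi^*\langle s^\circ,y\rangle\qquad\forall y\in K.\tag{2.4}$$

Proof:
The ball with center $u$ and radius $t$ lies in $\mathcal D$ if and only if $\langle u,Ay\rangle\ge t|Ay|$ on $K$.

Let $s\in\operatorname{int}K^*$ be scaled so that the minimum of $|Ay|$ on the base $\{y\in K:\langle s,y\rangle=1\}$ is one. By the minimax theorem, some $u$ with $|u|\le1$ satisfies $\langle u,Ay\rangle\ge1\ge|Ay|/\chi(s)$ on this base. Hence $\tau\ge1/\chi^*$.

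Conversely, if $u$ is the center of a largest ball, then $s^\circ=A^Tu$ satisfies $\tau\|y\|_Q\le\langle s^\circ,y\rangle\le\|y\|_Q$ on $K$. Hence $\chi^*\le1/\tau$, and (2.4) follows. □

## 3 Finding a starting point

**Definition 2** *A symmetric matrix $B$ is* acute *on $K$ if $\langle Bx,y\rangle\ge0$ for all $x,y\in K$, and $\langle By,y\rangle>0$ for all nonzero $y\in K$. We then write $b(y)=\langle By,y\rangle^{1/2}$ for $y\in K$.*

An acute matrix need not be positive semidefinite, and this freedom is needed in Section 3.2. Consider the following procedure.

$$\left.\begin{array}{ll}\text{Initialization:}&\text{Choose any }x_0\in\operatorname{int}K\text{ and set }s_1=Bx_0/b(x_0).\\[2pt] \text{Iteration }k\ge1\text{:}&\text{Compute }x_k=-F_*'(s_k).\text{ If }b(x_k)\le2\nu,\text{ stop.}\\ &\text{Otherwise set }s_{k+1}=s_k+Bx_k/b(x_k).\end{array}\right\}\tag{3.1}$$

The update is that of the perceptron algorithm (see [4] for conic systems), with the new constraint supplied by the barrier. Our count of the iterations adapts the argument of Nesterov and Nemirovskii for bounding barrier parameters from below [13, Proposition 2.3.6].

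**Theorem 1** *Let $B$ be acute on $K$. Then (3.1) is well defined and stops at an iteration $k<2\nu$. The final point $s=s_k$ has the form $s=Bz$ with $z\in K$, and*

$$b(z)\le2\sqrt\nu,\qquad b(y)\le2\nu\langle s,y\rangle\quad\forall y\in K.\tag{3.2}$$

Proof:
For nonzero $y\in K$ we have $\epsilon y\preceq x_0$ for some $\epsilon>0$, so $\langle Bx_0,y\rangle\ge\epsilon b^2(y)>0$. Thus $s_1\in\operatorname{int}K^*$. Since $BK\subset K^*$, all $s_k$ belong to $\operatorname{int}K^*$.

Suppose that iteration $k$ is reached. Put $y_j=x_j/b(x_j)$ and $z=\sum_{j=0}^{k-1}y_j$, so that $s_k=Bz$. For $1\le j<k$ the stopping test has failed, and therefore

$$\sum_{i<j}\langle By_i,y_j\rangle=\frac{\langle s_j,x_j\rangle}{b(x_j)}=\frac{\nu}{b(x_j)}<\frac12.$$

Since $b(y_j)=1$, it follows that $b^2(z)\le2k-1$.

Let $g=-F'(z)$. By (2.2), $y_j\preceq\langle g,y_j\rangle z$. Taking the scalar product with $By_j\in K^*$ gives $1\le\langle g,y_j\rangle\langle Bz,y_j\rangle$. By the Cauchy–Schwarz inequality,

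$$k^2\le\Big(\sum_{j<k}\langle g,y_j\rangle\Big)\Big(\sum_{j<k}\langle Bz,y_j\rangle\Big)=\nu\,b^2(z)\le\nu(2k-1).$$

Hence $k<2\nu$ and $b^2(z)<4\nu$.

Finally, $b$ is monotone on $K$: if $0\preceq y\preceq x$, then $b^2(x)-b^2(y)=\langle B(x-y),x+y\rangle\ge0$. At termination, (2.2) therefore gives $b(y)\le\langle s_k,y\rangle\,b(x_k)\le2\nu\langle s_k,y\rangle$. □

### 3.1 Acute forms on an arbitrary cone

Under our standing assumption, $Q$ is acute exactly when $QK\subset K^*$.

**Theorem 2** *Let $K$ be any proper cone with a $\nu$-normal barrier, and let $QK\subset K^*$. From any interior point, procedure (3.1) with $B=Q$ makes fewer than $2\nu$ evaluations of $F_*'$ and returns $s$ with*

$$\chi(s)\le4\nu^{3/2}.$$

*An approximate center is then found in $O(\sqrt\nu\ln2\nu)$ path-following iterations.*

Proof:
Let $y\in K$. By (3.2), $\|y\|_Q\le2\nu\langle s,y\rangle$. Since $Q$ is positive semidefinite, we also have $\langle s,y\rangle=\langle Qz,y\rangle\le2\sqrt\nu\,\|y\|_Q$. Now apply (2.3) with $M=2\nu$. □

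### 3.2 Arbitrary forms on a symmetric cone

Let $K=K^*$ be the cone of squares of a Euclidean Jordan algebra of dimension $n$ and rank $\nu$. We use the scalar product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and the standard barrier $F(x)=-\ln\det x$. Let

$$P(x)a=2x\circ(x\circ a)-x^2\circ a.$$

For symmetric matrices, $P(X)A=XAX$. We need three facts [8, Chapters II and III]:

- $-F_*'(s)=s^{-1}$ and $[F''(x)]^{-1}=P(x)$.
- For every $a$ in the algebra, $P(a)$ is self-adjoint and $P(a)K\subset K$.
- The expression $\langle P(x)a,a\rangle=2|x\circ a|^2-\langle x^2,a^2\rangle$ is symmetric in $x$ and $a$.

We replace $Q$ by the symmetric matrix $B$ defined by

$$\langle Bx,x\rangle=\operatorname{Trace}\,(Q\,P(x)).\tag{3.3}$$

If $\langle Qx,x\rangle=\sum_i\langle a_i,x\rangle^2$, the third fact gives

$$\langle Bx,x\rangle=\sum_i\langle P(x)a_i,a_i\rangle,\qquad B=\sum_iP(a_i).\tag{3.4}$$

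For matrices, $B$ is the completely positive map $X\mapsto\sum_iA_iXA_i$. Alternating such maps with inversion is the idea of Gurvits's operator scaling [10].

**Theorem 3** *Let $K$ be a symmetric cone with its standard barrier, and let $r=\operatorname{rank}Q$. The matrix (3.3) is acute. With this matrix, procedure (3.1) stops after fewer than $2\nu$ iterations and returns $s$ with*

$$\chi(s)\le4r\nu^{9/2}(\chi^*)^2.$$

*An approximate center is then found in $O(\sqrt\nu\ln(2r\nu\chi^*))$ path-following iterations. Neither stage needs to know $\chi^*$.*

Proof:
Use (3.4) with $r$ vectors $a_i$. For $y\in\operatorname{int}K$, the Cauchy–Schwarz inequality gives

$$\langle a_i,y\rangle^2\le\langle[F''(y)]^{-1}a_i,a_i\rangle\,\theta_y^2(y)=\nu\langle P(y)a_i,a_i\rangle.$$

Summing over $i$ and using continuity, we obtain

$$\|y\|_Q^2\le\nu\langle By,y\rangle\qquad\forall y\in K.\tag{3.5}$$

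Since $BK\subset K$ by (3.4), the matrix $B$ is acute. From (3.2) and (3.5),

$$\|z\|_Q\le2\nu,\qquad\|y\|_Q\le2\nu^{3/2}\langle s,y\rangle\quad\forall y\in K.\tag{3.6}$$

For the reverse bound, take $s^\circ$ from Lemma 1 and put $x^\circ=(s^\circ)^{-1}$. If $\theta_{x^\circ}(h)\le1$, then $x^\circ\pm h\in K$, and (2.4) gives

$$2\|h\|_Q\le\|x^\circ+h\|_Q+\|x^\circ-h\|_Q\le\chi^*\langle s^\circ,2x^\circ\rangle=2\nu\chi^*.$$

Consequently,

$$b^2(x^\circ)=\sum_{i=1}^r\ \max_{\theta_{x^\circ}(h)\le1}\langle a_i,h\rangle^2\le r\nu^2(\chi^*)^2.$$

By (2.2) and (2.4), every $y\in K$ satisfies $y\preceq\|y\|_Q\,x^\circ$. We apply this to both $y$ and $z$. Since $B$ is acute,

$$\langle s,y\rangle=\langle Bz,y\rangle\le\|z\|_Q\,\|y\|_Q\,b^2(x^\circ)\le2r\nu^3(\chi^*)^2\,\|y\|_Q.$$

Together with (3.6), this proves the bound on $\chi(s)$. The iteration count follows from (2.3) with $M=2\nu^{3/2}$. □

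One can start from the identity element of the algebra. Forming $B$ and running (3.1) then takes a number of arithmetic operations polynomial in $n$, and $O(\nu)$ square roots.

**Remark 1** *On the orthant, $B$ is the diagonal part of $Q$, and the square can be avoided. For $s^{(i)}=Q_{ii}^{1/2}$, the triangle inequality gives $\|y\|_Q\le\langle s,y\rangle$ on $K$. Applying (2.4) to the coordinate vectors gives $s\le\chi^*s^\circ$. Hence $\chi(s)=\chi^*$.*

## 4 Lower bounds

### 4.1 The square is unavoidable

By a *finite method* we mean a deterministic program with finitely many real constants. It uses the four arithmetic operations, square roots of nonnegative numbers, and comparisons. For a given cone, its number of operations is bounded independently of the input, which consists of the coefficients of the quadratic form.

The obstruction below is a face of the cone that is irrational over the data. Such faces underlie Scheiderer's examples of rational sums of squares without rational decompositions [17]. Bajaj [1] used field degrees to limit exact optimization algorithms. Here they limit the order of magnitude of a condition number.

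**Theorem 4** *Let $K$ be the cone of positive semidefinite $3\times3$ matrices. Suppose that a finite method returns some $S\in\operatorname{int}K^*$ for every $Q$ satisfying our standing assumption. Then there are $c>0$ and a family of forms along which $\chi^*\to\infty$ and*

$$\chi(S)\ge c\,(\chi^*)^2.$$

Proof:
*The instances.* The field $E_0$ generated by the constants of the method is countable. Choose $p\in(1,2)$ transcendental over $E_0$, and put $\beta=p^{1/3}$ and $v=(1,\beta,\beta^2)^T$. Let $A_1,A_2,A_3$ be the symmetric matrices of the forms

$$q_1(\xi)=\xi_2^2-\xi_1\xi_3,\qquad q_2(\xi)=\xi_3^2-p\,\xi_1\xi_2,\qquad q_3(\xi)=p\,\xi_1^2-\xi_2\xi_3.$$

All three vanish at $v$. For $0<\epsilon<1$, define

$$\|X\|_Q^2=\sum_{i=1}^3\langle A_i,X\rangle^2+\epsilon^2(\operatorname{Trace}X)^2.$$

The coefficients of this form are polynomials in $p$ and $\epsilon$ with rational coefficients. Note that $\|vv^T\|_Q=\epsilon|v|^2$ and $\|I\|_Q\ge1$. Below, $O(\cdot)$ hides absolute constants.

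*The size of $\chi^*$.* With $\zeta_i=\xi_i/\beta^{i-1}$, we have

$$q_0\equiv\beta^{-2}q_1+\beta^{-4}q_2+\beta^{-3}q_3=\tfrac12\sum_{i<j}(\zeta_i-\zeta_j)^2.$$

Thus the matrix $A_0$ of $q_0$ is positive semidefinite, with kernel spanned by $v$. Put $\bar S=A_0+\epsilon I$. Then $\langle\bar S,X\rangle=O(\|X\|_Q)$.

Let $d$ be the distance from $\xi$ to the line spanned by $v$. Then $d^2=O(q_0(\xi))$ and $|q_i(\xi)|=O(d|\xi|)$. Since $2d|\xi|\le\epsilon^{-1/2}(d^2+\epsilon|\xi|^2)$, we get

$$\|X\|_Q=O(\epsilon^{-1/2})\,\langle\bar S,X\rangle$$

for $X=\xi\xi^T$. By the triangle inequality, the same holds for all $X\in K$. Hence $\chi^*=O(\epsilon^{-1/2})$.

For the opposite estimate, let $e_3=(0,0,1)^T$ and

$$X=(v+\sqrt\epsilon\,e_3)(v+\sqrt\epsilon\,e_3)^T\ \preceq\ Y=2(vv^T+\epsilon\,e_3e_3^T).$$

By (2.4), $\|X\|_Q\le\chi^*\|Y\|_Q$. Here $\|X\|_Q\ge|\langle A_1,X\rangle|=\sqrt\epsilon$ and $\|Y\|_Q=O(\epsilon)$. So $\chi^*$ has exact order $\epsilon^{-1/2}$.

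*The output of the method.* Let $E$ be the smallest subfield of $R$ that contains $E_0(p)$ and is closed under square roots of positive elements. Every element of $E$ has degree a power of two over $E_0(p)$, while $\beta$ has degree three. Thus $t^3-p$ has no root in $E$ and is irreducible over $E$. The coordinates of $v$ are therefore linearly independent over $E$.

Consider the convergent Puiseux series $\sum_{j\ge j_0}c_j\epsilon^{j/N}$ with coefficients in $E$. They form a field that contains the input and the constants of the method. A nonzero series has the sign of its leading coefficient for all small $\epsilon>0$. If this sign is positive, the binomial expansion shows that its square root is again such a series. By induction over the bounded number of operations, the method follows one computation path for all small $\epsilon$, and the entries of its output $S$ are series of this kind.

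The entries of $S/\operatorname{Trace}S$ are bounded series, so they converge to their constant terms as $\epsilon\to0$. The limit $S_0$ is positive semidefinite, has trace one, and has entries in $E$. By linear independence, $S_0v\ne0$. Hence $\langle S_0v,v\rangle>0$. Comparing the points $I$ and $vv^T$ in Definition 1, we obtain

$$\chi(S)\ge\frac{\|I\|_Q}{\operatorname{Trace}S}\cdot\frac{\langle Sv,v\rangle}{\epsilon|v|^2}\ge\frac{\langle S_0v,v\rangle}{2\epsilon|v|^2}$$

for all small $\epsilon$. Since $(\chi^*)^2=O(1/\epsilon)$, the theorem follows. □

**Corollary 1** *On this cone, with the standard barrier, no finite method finds an approximate center for every $Q$.*

Proof:
The point $s^*=-F'(x^*)$ equals $Qx^*$, so $\|x^*\|_Q=\sqrt\nu$ and $\langle s^*,y\rangle\le\sqrt\nu\,\|y\|_Q$. For $y\in K$, (2.2) and (2.4) give

$$\|y\|_Q\le\chi^*\langle s^\circ,y\rangle\le\chi^*\langle s^\circ,x^*\rangle\langle s^*,y\rangle\le\sqrt\nu\,\chi^*\langle s^*,y\rangle.$$

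Hence $\chi(s^*)\le\nu\chi^*$.

A point $x$ with Newton decrement $\lambda<1$ satisfies the standard estimate $\theta_x(x^*-x)\le\lambda/(1-\lambda)$. For an approximate center, this gives $\frac57x\preceq x^*\preceq\frac97x$. Matrix inversion reverses the order, so $\chi(x^{-1})\le\frac95\nu\chi^*$. By Theorem 4, no finite method can guarantee this. □

### 4.2 The right angle is a threshold

Suppose now that a deterministic method knows $Q$ and a point $x_0\in\operatorname{int}K$, but has access to the cone only through *barrier oracles*. At any point, the primal oracle either reports that the point is outside $\operatorname{int}K$, or returns $F$ and all its derivatives. The dual oracle does the same for $K^*$ and $F_*$. Computations between calls are unrestricted.

Write points of $R^n$ as $x=(\xi,w)$, with $\xi\in R$ and $w=(w_0,\bar w)\in R\times R^{n-2}$. Fix $\|x\|_Q=|w|$ and $x_0=(1,1,0)$. Let $\mathcal K(n,\rho)$ be the class of proper cones, each with a $2n$-normal barrier, such that $x_0\in\operatorname{int}K$, $\chi^*\le3$, and

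$$\langle Qx,x'\rangle\ge-\rho\,\|x\|_Q\|x'\|_Q\qquad\forall x,x'\in K.\tag{4.1}$$

For $\rho=0$, Theorem 2 bounds $\chi(s)$ on this class with fewer than $4n$ calls.

**Theorem 5** *Let $n\ge4$ and $0<\rho\le1$. Suppose that on every member of $\mathcal K(n,\rho)$ a deterministic method makes at most $T$ calls to the barrier oracles and returns $s\in\operatorname{int}K^*$. If*

$$T+1<\exp\left(\frac{\rho^4(n-2)}{2592}\right),$$

*then $\chi(s)$ is unbounded on $\mathcal K(n,\rho)$.*

Proof:
We build a resisting oracle in the manner of Nemirovski and Yudin [12]. For any proper cone $K$, the function

$$G_K(s)=\ln\int_Ke^{-\langle s,x\rangle}dx$$

is an $n$-normal barrier for $K^*$ [5, Section 2.1].

*The reference run.* Put $\alpha=\rho/6$ and

$$C=\{w:|\bar w|\le\alpha w_0\},\qquad C^*=\{z:\alpha|\bar z|\le z_0\},\qquad K_0=R_+\times C.$$

Run the method with the oracles of $K_0$, using the dual barrier $2G_{K_0}$ and its conjugate $F_0$. The cone $K_0$ serves only to generate answers and is not in the class. Treat the output as a dual query, and record the first $T+1$ queries, or all of them if there are fewer. Record $x_0$ as a further primal point. Dual points are written $(\sigma,z)$.

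We shall construct members of the class that give the same answers at all recorded points.

*The cone.* A spherical cap $\{a:\langle a,u\rangle\ge\alpha^2\}$, $|u|=1$, occupies at most a fraction $e^{-\alpha^4(n-2)/2}$ of the unit sphere of $R^{n-2}$ [2, Lemma 2.2]. By the bound on $T$, there is a unit vector $a$ with $\langle a,\bar z\rangle\le\alpha^2|\bar z|$ for all recorded dual points. Put $g=(-\alpha,a)$. Then

$$\langle g,z\rangle<0\quad\text{for every recorded }(\sigma,z)\text{ with }z\in\operatorname{int}C^*.\tag{4.2}$$

Let $U$ consist of the vectors $\bar w/|\bar w|$ for recorded nonzero $w\in\partial C$, and $-\bar z/|\bar z|$ for recorded nonzero $z\in\partial C^*$. For each $u\in U$, choose a unit vector $u'\perp u$. Let $\Omega_\delta$ be the convex hull of the ball of radius $1-\delta$ about the origin and the points $u+\delta u'$, $u\in U$. It lies in the ball of radius $1+\delta$. Put

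$$C_\delta=\{w:\ w_0\ge0,\ \bar w\in\alpha w_0\Omega_\delta\}.$$

For small $\delta>0$ and $u\in U$, the function $\langle u,\cdot\rangle$ has maximum one on $\Omega_\delta$, attained only at $u+\delta u'$. Hence $u\notin\Omega_\delta$. Also, $(\alpha,-u)$ is orthogonal to $(1,\alpha(u+\delta u'))\in C_\delta$. Recorded vectors strictly outside $C$ or $C^*$ remain outside $C_\delta$ or $C_\delta^*$ for small $\delta$. Therefore, at the recorded points,

$$w\notin\operatorname{int}C,\ w\ne0\ \Rightarrow\ w\notin C_\delta,\qquad\quad z\notin\operatorname{int}C^*\ \Rightarrow\ z\notin\operatorname{int}C_\delta^*.\tag{4.3}$$

For $\eta>0$, define the proper cone

$$K=\{(\xi,w):\ \xi\ge0,\ w-\eta\xi g\in C_\delta\}.$$

Its dual is

$$K^*=\{(\sigma,z):\ z\in C_\delta^*,\ \sigma+\eta\langle g,z\rangle\ge0\}.$$

By (4.2) and (4.3), recorded dual points outside $\operatorname{int}K_0^*$ are outside $\operatorname{int}K^*$. For sufficiently small $\eta$, depending on $\delta$, the same holds for primal points. The case $\xi\le0$ is clear. The case $\xi>0$, $w\ne0$ follows from (4.3), since $C_\delta$ is closed. The case $\xi>0$, $w=0$ follows from $-g\notin C_\delta$.

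*Angles and width.* For $x\in K$ we have $w=tg+c$, where $t=\eta\xi\ge0$ and $|\bar c|\le2\alpha c_0$. Thus $\langle g,c\rangle\ge-3\alpha c_0$. Since $\alpha\le1/6$, any two points $x,x'\in K$ satisfy

$$\langle Qx,x'\rangle\ge-3\alpha(tc_0'+t'c_0),\qquad\|x\|_Q^2\ge t^2-6\alpha tc_0+c_0^2\ge\tfrac12(t^2+c_0^2).$$

This gives the standing assumption and, by the Cauchy–Schwarz inequality, (4.1). For $\bar s=(0,1,a)$ we have

$$\tfrac12\|x\|_Q\le\tfrac23(t+c_0)\le\langle\bar s,x\rangle\le\sqrt2\,\|x\|_Q.$$

Hence $\chi^*\le2\sqrt2<3$.

*The barrier.* Let $\Sigma$ consist of the recorded dual points in $\operatorname{int}K_0^*$, and of the points $-F_0'(x)$ for recorded $x\in\operatorname{int}K_0$. Fix a smooth function $\psi$ on $R^n\setminus\{0\}$, homogeneous of degree zero and equal to one near $\Sigma$. Choose it so that its support meets the unit sphere in a compact set $W\subset\operatorname{int}K_0^*$. Put

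$$H=G_K+\psi\,(G_{K_0}-G_K).$$

For all small $\delta$ and $\eta$, we have $\langle s,x\rangle\ge\mu|x|$ for $s\in W$ and $x\in K$, with a fixed $\mu>0$. By dominated convergence, $G_K\to G_{K_0}$ uniformly on $W$, with all derivatives up to order three, as $\delta,\eta\to0$. So for small $\delta$ and $\eta$, the Hessian $H''$ is positive definite on $W$, and there

$$D^3H[h,h,h]\le2\sqrt2\,\langle H''h,h\rangle^{3/2}.$$

The function $H$ is logarithmically homogeneous of degree $n$ and equals $G_K$ off the support of $\psi$. Therefore $F_*=2H$ is a $2n$-normal barrier for $K^*$, and its conjugate $F$ is a $2n$-normal barrier for $K$.

Near $\Sigma$ we have $F_*=2G_{K_0}$. Since $-F_*'$ is a local diffeomorphism, the recorded points of $\operatorname{int}K_0$ lie in $\operatorname{int}K$, and $F=F_0$ near them.

*Conclusion.* The pair $(K,F)$ belongs to $\mathcal K(n,\rho)$ and reproduces the reference answers. Hence the reference run stops after at most $T$ calls. Its output $s=(\sigma,z)$ does not depend on $\eta$ and lies in $\operatorname{int}K^*$. Being a recorded point, it also lies in $\operatorname{int}K_0^*$, so $\sigma>0$ and $z_0>0$. Comparing the points $(0,1,0)$ and $(1,\eta g)$ of $K$ gives

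$$\chi(s)\ge\frac{\sigma+\eta\langle g,z\rangle}{z_0\,\eta\,|g|}.$$

The right-hand side tends to infinity as $\eta\to0$. □

## 5 Applications

### 5.1 Linear matrix inequalities

Let $A_i$ be symmetric $\nu\times\nu$ matrices, and assume that the problem

$$\text{Find }u\text{ such that }\sum_iu_iA_i\succ0\tag{5.1}$$

is solvable. Let $\tau$ be the width of the cone $\{u:\sum_iu_iA_i\succeq0\}$. Take $\langle QX,X\rangle=\sum_i\langle A_i,X\rangle^2$. Then $\chi^*=1/\tau$ and $r\le\nu^2$. A step of (3.1) reads

$$Z=\sum_iA_iS^{-1}A_i,\qquad S_+=S+\frac{Z}{\langle Z,S^{-1}\rangle^{1/2}}.$$

By Theorem 3, fewer than $2\nu$ such steps, followed by

$$O\left(\sqrt\nu\,\ln\frac{2\nu}{\tau}\right)\tag{5.2}$$

path-following iterations, give an approximate center $X$.

Let $h$ be the Newton step for $\Phi$ at $X$. Then $Q(X+h)=-F'(X)-F''(X)h$ and $\theta_X(h)\le2/9$. By (2.1) for $F_*$, the matrix $Q(X+h)$ is positive definite. Thus $u_i=\langle A_i,X+h\rangle$ solves (5.1).

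The bound (5.2) depends only on $\nu$ and on the set of solutions. For comparison, let the $A_i$ be an orthonormal basis of a subspace. Theorem 6 of [14], started at the identity, gives a bound with $\sigma$ in place of $\tau$, where $\sigma$ is the least eigenvalue of a certain feasible matrix of norm $\sqrt\nu$. Hence $\tau\ge\sigma/\sqrt\nu$. There is no reverse inequality. For a line through an almost singular positive definite matrix, $\tau=1$ while $\sigma$ is arbitrarily small.

### 5.2 Scaling problems

The finite problems in Sections 5.5 and 5.7 of [14] involve nonnegative matrices and the maps

$$X\mapsto\sum_kA_kXA_k,\qquad X\mapsto\sum_k\langle A_k,X\rangle A_k,\qquad A_k\succeq0.$$

All of them map the cone into its dual. Theorem 2 shows that this property alone accounts for their finite complexity.

More generally, Theorem 2 applies to $\frac12|\Psi x|^2+F(x)$ whenever the linear map $\Psi$ sends $K\setminus\{0\}$ into $C\setminus\{0\}$ for a cone $C\subset C^*$. One example is $\Psi X=\sum_kG_kXG_k^T$, with rectangular matrices satisfying $\sum_kG_k^TG_k\succ0$. The theorem also covers the form $\int x^2\,d\mu$ on a finite-dimensional proper cone of nonnegative functions in $L^2(\mu)$. In each case, the number of barrier evaluations is bounded in terms of $\nu$ alone.

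### 5.3 Images of symmetric cones

Let $K=\pi\tilde K$, where $\tilde K$ is symmetric with standard barrier $\tilde F$, and $\pi$ is a linear surjection with $\ker\pi\cap\tilde K=\{0\}$. Cones of sums of squares are of this type. Use the barrier

$$F(x)=\min\{\tilde F(\tilde x):\ \pi\tilde x=x\}.$$

Then (1.1) is equivalent to the same problem on $\tilde K$ with the matrix $\pi^TQ\pi$. The two problems have the same cone $\mathcal D$, and hence the same $\chi^*$ by Lemma 1. Theorem 3 therefore solves the lifted problem at a cost governed by the best starting point in $K$.

## 6 Discussion

On symmetric cones, the bound of [14] can be attained with the best starting point in place of the given one, at the price of a finite preliminary stage, a constant factor, and a term $O(\sqrt\nu\ln n)$. The square costs so little because it appears under a logarithm. It nevertheless separates the orthant, where the best point is explicit, from the semidefinite cone, where no finite method comes within a constant factor of $\chi^*$.

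Both lower bounds concern deterministic methods in specific models. Theorem 4 allows square roots, following the discussion of elementary operations in [14], but no other nonrational operations. Theorem 5 uses the fact that a barrier oracle returns no separating hyperplane at an exterior point. Our upper bounds count real operations and barrier evaluations, and we have not studied rounding errors.

It remains open whether the $O(\nu)$ preliminary steps can be reduced to $O(\sqrt\nu\ln2\nu)$ steps of comparable cost, which would match the path-following stage.
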